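# Worst-case weights of relevant variables in the random subspace method for linear regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

The random subspace method (RSM) orders $M$ regressors by squared t-statistics averaged over random submodels of size $h$. The smallest limiting weight it can give to a relevant variable is studied for Gaussian linear models. The $s\le M/2$ relevant variables are assumed independent of the spurious ones, with covariance eigenvalues in $[1/\kappa,1]$. The error variance is 1 and $\|\beta\|\le1$. For a coefficient of size at least $s^{-1/2}$, with $s\to\infty$ and $\log s\ll h\ll M$, the smallest weight is

$$\Big(\frac{h}{sM}\Big)^{(1+o(1))D},\qquad D=\frac{\log s}{2\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}}.$$

For $h=M/2$ the exponent is determined within a factor $\sqrt2$. As a consequence, when $s=h=M/2$ the RSM can need $s^{c\log s}$ observations to place such a variable ahead of pure noise, whatever the number of draws. A single least squares fit succeeds once $n\gg s\log s$. When several subspace sizes not exceeding $M/2$ are fixed in advance, of order $\log s$ different sizes are necessary and sufficient to guarantee a polynomially large weight.

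*Keywords:* Random subspace method; Variable importance; Sure screening; Faithfulness; Lower bound; Chebyshev polynomials

## 1. Introduction

A relevant regressor may be uncorrelated with the response, and it is then missed by marginal screening (cf. Fan and Lv, 2008; Wang et al., 2015). One remedy is to assess each variable in the company of randomly chosen others, as in the random subspace method of Ho (1998). Mielniczuk and Teisseyre (2014) developed this idea for linear regression, scoring a variable by its average squared t-statistic. They identified the limiting weights, allowing $\log M=o(n)$ under suitable tail conditions, and recommended subspaces of size $\min(n,M)/2$. Their results on correct ordering by the RSM (Corollaries 3 and 4 there) require uncorrelated regressors.

We ask how far these results extend. The mildest extension lets the relevant variables be correlated among themselves, with a bounded condition number, and keeps the spurious ones independent of them. This is an exact form of the partial orthogonality of Huang et al. (2008). Every spurious variable then has limiting weight zero, so the outcome depends on how small the weight of a relevant variable can be.

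Earlier work mostly treats such cancellation by assumption. Bühlmann et al. (2010) exclude it by partial faithfulness, while Uhler et al. (2013) show that near cancellations are not rare. Tian and Feng (2023) prove sure screening for random subspace ensembles with a fixed number of signals, assuming that subspaces which cover a suitable set are separated from the others. Sutera et al. (2018) analyse random subspaces with trees at infinite sample size. Without such assumptions, the only guarantee known to us comes from draws that contain all $s$ relevant variables. It is at best of order $(h/M)^{s-1}$, and it is void for $h<s$.

We show that the correct exponent is logarithmic in $s$, and we find its leading constant when $\log s\ll h\ll M$. In one direction, we construct a design in which a regression coefficient has a zero of high order at the typical composition of a random submodel. In the other, we prove that no design is much worse. We then derive the required sample size, and show how many different subspace sizes are needed to remove the effect.

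Several tools are borrowed. The link between Chebyshev polynomials and inverses of band matrices is due to Demko et al. (1984). Our extremal tridiagonal matrix is the classical worst case for Krylov methods (Greenbaum, 1979). The representation of ridge regression as a mixture of subset regressions is due to Leamer and Chamberlain (1976). We also use the inclusion formula for determinantal processes (see Kulesza and Taskar, 2012) and the spectrum of the Bernoulli–Laplace chain (Diaconis and Shahshahani, 1987). The last proof uses polynomial arguments of Minsky and Papert (1969) and Ehlich and Zeller (1964). Random subspace sizes are already the default in Tian and Feng (2023); our contribution there is to quantify their benefit.

Section 2 gives the bounds on the weights and Section 3 their consequences for the sample size. Section 4 concerns the choice of subspace sizes. All proofs are in the Appendix.

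The setup is as follows. The data $(\mathbf Y,\mathbf X)$ consist of $n$ independent copies of $(y,\mathbf x)$, where

$$y=\mathbf x'\beta+\varepsilon,\qquad \mathbf x\sim N_M(0,\Sigma),\qquad \varepsilon\sim N(0,1),$$

$\Sigma$ is invertible and $\varepsilon$ is independent of $\mathbf x$. Let $t=\{j:\beta_j\ne0\}$. A set used as a subscript denotes a subvector or a principal submatrix. For $\kappa>1$, $R\ge1$ and $2\le s\le M/2$, let $\mathcal P=\mathcal P(M,s,\kappa,R)$ be the class of laws such that

- (A1) $|t|=s$, and $\mathbf x_t$ is independent of $\mathbf x_{t^c}$;
- (A2) the eigenvalues of $\Sigma_t$ lie in $[1/\kappa,1]$;
- (A3) $\|\beta\|\le1$ and $|\beta_1|\ge1/R$.

Thus $x_1$ is the relevant variable that we follow. For $R=\sqrt s$ its coefficient is at least the root mean square of the nonzero coefficients. Throughout, $\kappa$ is fixed, and $c,C$ denote positive constants that depend only on $\kappa$ and may change from line to line.

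## 2. Smallest weight of a relevant variable

For a model $m\subset\{1,\dots,M\}$ containing $i$, put

$$t_{i,m}=\frac{\operatorname{var}(y\mid\mathbf x_{m\setminus\{i\}})-\operatorname{var}(y\mid\mathbf x_m)}{\operatorname{var}(y\mid\mathbf x_m)}.$$

The limiting RSM weight $ts_i(h)$ of Mielniczuk and Teisseyre (2014) is the average of $t_{i,m}$ over the models of size $h$ containing $i$. Under (A1) it vanishes for $i\notin t$, and it does not depend on $\Sigma_{t^c}$. Define

$$w(h)=\inf_{\mathcal P}ts_1(h),\qquad p=\frac{h-1}{M-1}.$$

Here $p$ is the probability that a given variable accompanies $x_1$ in a draw. Let also

$$g(\kappa)=\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1},\qquad \Lambda_d(\kappa)=\cosh\big(d\,g(\kappa)\big).$$

Then $\Lambda_d(\kappa)$ is the value of the Chebyshev polynomial of degree $d$ at $(\kappa+1)/(\kappa-1)$.

**Theorem 1.** *Let $1\le d<s$, $2\le h<M$ and $\kappa_p=p+(1-p)\kappa$. If $\Lambda_d(\kappa_p)\le R$, then some law in $\mathcal P$ satisfies*

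$$ts_1(h)\le\frac7{R^2}\left(\frac{2dp}{(1-p)s}\right)^d.$$

The construction splits the other relevant variables into $d$ groups. Let $f_\ell$ be the fraction of group $\ell$ omitted from the fitted model. The population coefficient of $x_1$ in that model is at most

$$|\beta_1|\prod_{\ell=1}^d\Big|1-\frac{f_\ell}{1-p}\Big|$$

in absolute value. Random sampling concentrates every $f_\ell$ near $1-p$, and so makes all $d$ factors small at once.

The next result shows that this is essentially the strongest cancellation possible. It needs no faithfulness condition and allows $h$ to be much smaller than $s$.

**Theorem 2.** *Let $1\le d<\min(s,h)$ and suppose that $\delta:=1/R-1/\Lambda_{d+1}(\kappa)>0$. Then every law in $\mathcal P$ satisfies*

$$ts_1(h)\ge\delta^2\left(\frac{c\,dp}{s}\right)^d.$$

**Corollary 1.**

(i) *Fix $R$ and $d\ge1$ with $\Lambda_d(\kappa)<R<\Lambda_{d+1}(\kappa)$. There is $p_0>0$ such that, whenever $\min(s,h)>d$ and $p\le p_0$,*

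$$w(h)\asymp\Big(\frac h{sM}\Big)^d.$$

*The number $p_0$ and the implied constants depend only on $\kappa$ and $R$.*

(ii) *Let $R=\sqrt s$, $s\to\infty$ and $D=\log s/(2g(\kappa))$. Uniformly in $2D\le h\le M/2$,*

$$\big(\sqrt{1-p}-o(1)\big)D\ \le\ \frac{\log(1/w(h))}{\log(s/p)}\ \le\ (1+o(1))D.$$

*In particular, if also $h=o(M)$, then $w(h)=(h/(sM))^{(1+o(1))D}$.*

By (i), the exponent is an integer which jumps exactly when $R$ crosses a Chebyshev value.

The extremal law has unequal coefficients in general. The following explicit example shows that superpolynomially small weights occur with equal coefficients too.

**Example 1.** Let $t$ consist of groups $\mathcal G_0=\{1\},\mathcal G_1,\dots,\mathcal G_d$ with $|\mathcal G_\ell|=4^\ell$, so that $s=(4^{d+1}-1)/3$. Let the columns of $\mathbf V$ be the indicator vectors of the groups, scaled to unit length, and let $\mathbf H=(3\cdot2^{-|k-\ell|})_{k,\ell=0}^d$. For $h\le M/2$ take

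$$\Sigma_t^{-1}=\mathbf I+\frac1{1-p}\mathbf V(\mathbf H-\mathbf I)\mathbf V',\qquad \beta_j=s^{-1/2}\quad(j\in t).$$

This law belongs to $\mathcal P(M,s,17,\sqrt s)$, and

$$ts_1(h)\le7\cdot2^{-d(d+1)}/s.$$

With $\Sigma_t=\mathbf I$ the weight would be at least $1/(2s)$. For $s=1365$ the correlations therefore reduce it by a factor exceeding $7\cdot10^7$.

## 3. Sample size required by the random subspace method

We allow the subspace size to be random. A constant size gives the original method.

**Algorithm.**

1. Repeat $B$ times, independently of each other and of the data: draw a size from a prescribed distribution, and then a uniformly random model $m$ of that size.
2. Fit each drawn model by least squares and compute the t-statistics $T_{i,m}$, $i\in m$.
3. Let $\mathrm{TS}_i^*$ be the average of $T_{i,m}^2/(n-|m|)$ over the draws containing $i$, or $0$ if there are none. Order the variables by these scores.

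Write $P^*$ and $E^*$ for the law of one draw, and put $\overline{ts}_1=E^*(t_{1,m}\mid1\in m)$. For a constant size this equals $ts_1(h)$. We say that $x_1$ is *detected* if $\mathrm{TS}_1^*>\max_{j\notin t}\mathrm{TS}_j^*$. We consider sequences of problems for which

$$M\to\infty,\qquad \log M=o(n),\qquad\text{all subspace sizes are at most }n/2.\tag{1}$$

**Theorem 3.** *Assume (1) and consider any sequence of laws in $\mathcal P$.*

(i) *If $n\,\overline{ts}_1/\log M\to\infty$ and $B\,P^*(1\in m)\,\overline{ts}_1\to\infty$, then $x_1$ is detected with probability tending to 1.*

(ii) *If $\Sigma_{t^c}=\mathbf I$ and $n\,\overline{ts}_1/\log M\to0$, then for every sequence $B=B_n$, $x_1$ is detected with probability tending to 0.*

Say that the RSM *succeeds* if, for sufficiently large $B_n$, the detection probability tends to 1 for every sequence of laws in $\mathcal P$. Say that it *fails* if, for some sequence of laws with $\Sigma_{t^c}=\mathbf I$, this probability tends to 0 for every $B_n$. Theorem 3 and Corollary 1 immediately give the following.

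**Corollary 2.** *Assume (1), with a single subspace size $h$.*

(i) *In the setting of Corollary 1(i), let $n_*=(sM/h)^d\log M$. The RSM succeeds if $n/n_*\to\infty$ and fails if $n/n_*\to0$.*

(ii) *In the setting of Corollary 1(ii), fix $\eta\in(0,1)$. The RSM succeeds if $n\ge(s/p)^{(1+\eta)D}\log M$ and fails if $n\le(s/p)^{(1-\eta)\sqrt{1-p}\,D}\log M$.*

**Remark 1.** Fix $R$ and $d$ as in Corollary 1(i), and fix $s>d$. If the relevant variables are uncorrelated, $ts_1(h)$ is bounded away from zero, and $\log M=o(n)$ suffices for detection. Over $\mathcal P$ this exponential range becomes polynomial. For fixed $h>d$ the boundary is $M^d\log M\asymp n$. For the recommended size $h=\lfloor n/2\rfloor$, with $n=o(M)$, it is $M^d\log M\asymp n^{d+1}$.

**Remark 2.** Let $R=\sqrt s$ and $s=h=M/2\to\infty$. The RSM fails throughout the range $M\le n\le s^{c\log s}$. The t-statistics of the full model detect $x_1$ once $n/(s\log s)\to\infty$. This is Theorem 3(i) with $h=M$, since $ts_1(M)\ge1/(\kappa s)$ and all draws coincide. The loss is therefore caused by the method and not by the statistical problem.

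## 4. Choice of the subspace sizes

The law in Theorem 1 is tuned to the ratio $p$, so one might hope that trying a few sizes is enough. The next result gives the order of the number needed.

**Theorem 4.** *Let $R=\sqrt s$, and let $s$ exceed a constant depending only on $\kappa$.*

(i) *Put $d=\lfloor D/\sqrt2\rfloor$, with $D$ as in Corollary 1. For any sizes $h_1,\dots,h_K\le M/2$, some law in $\mathcal P$ satisfies*

$$\max_{k\le K}ts_1(h_k)\le\frac7s\Big(\frac{2d}s\Big)^{\lfloor d/K\rfloor}.$$

(ii) *There are $c_1,c_2>0$, depending only on $\kappa$, with the following property. For $K=\lceil c_1\log s\rceil$ and $h_k=k\lfloor M/(2K)\rfloor$, every law in $\mathcal P$ satisfies*

$$\max_{k\le K}ts_1(h_k)\ge s^{-c_2}.$$

Thus with $o(\log s)$ sizes the worst-case weight is smaller than every power of $1/s$, however the sizes are mixed.

If instead the size is uniform on the grid in (ii), then each $h_k$ has conditional probability at least $K^{-2}$ given $1\in m$. Hence $\overline{ts}_1\ge K^{-2}s^{-c_2}$. By Theorem 3, as $s\to\infty$ this variant succeeds whenever $n\ge M+s^{c_2+1}\log M$.

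## 5. Conclusions

In partially orthogonal Gaussian designs, a bounded condition number keeps the RSM weight of a relevant variable positive once the subspace size exceeds a multiple of $\log(2R)$. The weight can nevertheless be superpolynomially small, and more draws do not compensate for this. Its worst-case exponent is governed by Chebyshev polynomials. Spreading the draws over logarithmically many sizes up to $M/2$ restores a polynomial bound.

Two questions remain open. When $h/M$ does not tend to zero, the two exponents in Corollary 1(ii) differ by the factor $\sqrt{1-p}$. Moreover, our lower bounds on the sample size do not cover schemes whose sampling probabilities depend on the data.

## Appendix. Proofs

Write $\Omega=\Sigma_t^{-1}$ and $t^-=t\setminus\{1\}$. Let $\Pi_F$ be the coordinate projection onto a set $F$, and let $(N)_k=N(N-1)\cdots(N-k+1)$. Note that $(N)_k\ge(N/e)^k$ for $k\le N$.

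By (A1), the population coefficient of $x_1$ in a model $m\ni1$ depends only on $U=m\cap t^-$. Denote it by $b(U)$. For $T=t^-\setminus U$ we have $E(\mathbf x_T\mid\mathbf x_{t\setminus T})=-(\Omega_T)^{-1}\Omega_{T,t\setminus T}\mathbf x_{t\setminus T}$. Therefore

$$b(U)=\beta_1-\Omega_{1,T}(\Omega_T)^{-1}\beta_T=\mathbf e_1'\big(\mathbf I+(\Omega-\mathbf I)\Pi_T\big)^{-1}\beta_t.\tag{2}$$

Moreover,

$$t_{1,m}=b(U)^2\,\frac{\operatorname{var}(x_1\mid\mathbf x_U)}{\operatorname{var}(y\mid\mathbf x_m)}.$$

The numerator lies in $[1/\kappa,1]$ and the denominator in $[1,2]$. Hence

$$b(U)^2/(2\kappa)\le t_{1,m}\le b(U)^2.\tag{3}$$

Since $\operatorname{var}(y)\le2$, we also have $t_{1,m}\le1$.

### A.1. Proof of Theorem 1 and Example 1

*Step 1: a product formula.* Partition $t$ into nonempty groups $\mathcal G_0=\{1\},\mathcal G_1,\dots,\mathcal G_d$. Let $\mathbf V$ have their normalized indicator vectors as columns. Take $q_0\in(0,1]$ and $q_1,\dots,q_d\in[q_0,1]$, and put

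$$\mathbf Q=\operatorname{diag}(q_0,\dots,q_d),\qquad \tilde\kappa=1+q_0(\kappa-1).$$

Suppose that $\mathbf A$ is a symmetric tridiagonal matrix indexed by $0,\dots,d$, with eigenvalues in $[1/\tilde\kappa,1]$. Suppose also that $\gamma$ satisfies $\gamma_0=1$ and $\mathbf A\gamma=\alpha\mathbf e_d$ for some scalar $\alpha$. Define

$$\mathbf J=\mathbf Q^{-1/2}(\mathbf A^{-1}-\mathbf I)\mathbf Q^{-1/2},\qquad \Omega=\mathbf I+\mathbf V\mathbf J\mathbf V',\qquad \beta_t=R^{-1}\sqrt{q_0}\,\mathbf V\mathbf Q^{-1/2}\gamma.$$

Then $0\preceq\mathbf J\preceq(\kappa-1)\mathbf I$, so (A2) holds. Also $\beta_1=1/R$ and $\|\beta\|\le\|\gamma\|/R$.

No $\gamma_\ell$ vanishes. Otherwise the leading $\ell\times\ell$ block of $\mathbf A$, which is positive definite, would annihilate $(\gamma_0,\dots,\gamma_{\ell-1})'\neq0$. So the law belongs to $\mathcal P$ whenever $\|\gamma\|\le R$.

Let $f_\ell=|\mathcal G_\ell\setminus U|/|\mathcal G_\ell|$ for $\ell\ge1$, and put

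$$\mathbf F=\mathbf V'\Pi_T\mathbf V=\operatorname{diag}(0,f_1,\dots,f_d),\qquad \mathbf Z=\mathbf F\mathbf Q^{-1},\qquad \mathbf G=\mathbf A(\mathbf I-\mathbf Z)+\mathbf Z.$$

Direct multiplication gives

$$\big(\mathbf I+(\Omega-\mathbf I)\Pi_T\big)\mathbf V=\mathbf V(\mathbf I+\mathbf J\mathbf F),\qquad \mathbf I+\mathbf J\mathbf F=\mathbf Q^{-1/2}\mathbf A^{-1}\mathbf G\mathbf Q^{1/2}.$$

By (2), $b(U)=\beta_1\alpha(\mathbf G^{-1})_{0d}$. Since $\mathbf G$ is tridiagonal, the cofactor formula yields

$$(\mathbf G^{-1})_{0d}=\frac{(-1)^d\prod_{\ell=1}^dA_{\ell-1,\ell}(1-f_\ell/q_\ell)}{\det\mathbf A\,\det(\mathbf I+\mathbf J\mathbf F)}.$$

In the same way, $1=\gamma_0=\alpha(-1)^d\prod_\ell A_{\ell-1,\ell}/\det\mathbf A$. Consequently

$$b(U)=\frac{\beta_1}{\det(\mathbf I+\mathbf J\mathbf F)}\prod_{\ell=1}^d\Big(1-\frac{f_\ell}{q_\ell}\Big).\tag{4}$$

The determinant equals $\det(\mathbf I+\mathbf F^{1/2}\mathbf J\mathbf F^{1/2})$ and is therefore at least 1.

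*Step 2: a choice with $\|\gamma\|=\Lambda:=\Lambda_d(\tilde\kappa)$.* Let $\lambda_0<\dots<\lambda_d$ be the extremal points of the Chebyshev polynomial of degree $d$ transferred to $[1/\tilde\kappa,1]$. With a suitable sign, this polynomial equals $(-1)^k$ at $\lambda_k$ and $\Lambda$ at $0$.

The Lagrange coefficients for evaluation at zero are $L_k=\prod_{j\ne k}\lambda_j/(\lambda_j-\lambda_k)$. They have signs $(-1)^k$, so $\sum_k|L_k|=\Lambda$. Put

$$\mathbf A_0=\operatorname{diag}(\lambda_k),\qquad u_k=(|L_k|/\Lambda)^{1/2},\qquad v_k=L_k/u_k.$$

Then $\|u\|=1$, $\|v\|=\Lambda$, $u'v=1$, and $u'\mathbf A_0^jv=0$ for $1\le j\le d$.

Apply the Gram–Schmidt procedure to the linearly independent vectors $u,\mathbf A_0u,\dots,\mathbf A_0^du$. In the resulting basis, $\mathbf A_0$ becomes a tridiagonal matrix $\mathbf A$, and $v$ becomes a vector $\gamma$ with $\gamma_0=1$. The vector $\mathbf A_0v$ is orthogonal to the first $d$ basis vectors, so $\mathbf A\gamma$ is a multiple of $\mathbf e_d$.

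*Step 3: comparison with independent sampling.* Let $0<p<1$. Compare the law of $U$ with the law that includes each element of $t^-$ independently with probability $p$. The density of the former with respect to the latter is

$$\frac{P(\operatorname{Bin}(M-s,p)=h-1-|U|)}{P(\operatorname{Bin}(M-1,p)=h-1)}.$$

Put $a=(M-s)p(1-p)$. The binomial in the numerator has characteristic function bounded by $\exp(-2a\theta^2/\pi^2)$ on $[-\pi,\pi]$. By Fourier inversion, the numerator is at most $\min\{1,\sqrt{\pi/(8a)}\}$.

The binomial in the denominator has mean and mode $h-1$, and variance at most $2a$. By Chebyshev's inequality, the denominator is at least $\tfrac34(4\sqrt{2a}+1)^{-1}$. The density is therefore at most $\tfrac43(2\sqrt\pi+1)<7$.

Under independent sampling the $f_\ell$ are independent, with mean $1-p$ and variance $p(1-p)/|\mathcal G_\ell|$. Thus, for any $N\subset\{1,\dots,d\}$,

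$$E\prod_{\ell\in N}\Big(1-\frac{f_\ell}{1-p}\Big)^2\le7\prod_{\ell\in N}\frac p{(1-p)|\mathcal G_\ell|}.\tag{5}$$

For $p=0$ this holds trivially.

*Step 4: conclusion.* Take $q_0=\dots=q_d=1-p$, so that $\tilde\kappa=\kappa_p$. Choose $\mathcal G_1,\dots,\mathcal G_d$ of sizes at least $\lfloor(s-1)/d\rfloor\ge s/(2d)$. Theorem 1 follows from Step 2 and (3)–(5).

For Example 1, take the same $q_\ell$, together with $\mathbf A=\mathbf H^{-1}$ and $\gamma_\ell=2^\ell$. The matrix $\mathbf H$ is an AR(1) covariance matrix, so its inverse is tridiagonal. Its Toeplitz symbol $9/(5-4\cos\theta)$ lies in $[1,9]$, and so do its eigenvalues. For $\kappa=17$ and $p\le1/2$ we have $\tilde\kappa\ge9$.

The vector $\gamma$ is proportional to the last column of $\mathbf H$, $\|\gamma\|=\sqrt s$, and $\mathbf V\gamma$ is the vector of ones. Now (3)–(5) give $ts_1(h)\le7s^{-1}\prod_{\ell=1}^d4^{-\ell}$, as claimed. ∎

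### A.2. Proof of Theorem 2

We may assume that $\beta_1>0$. We first recover $\beta_1$ approximately from the differences of $b$, of order at most $d$, at an arbitrary set $U$. We then bound these differences on average in terms of $Eb^2$.

*Step 1: an extrapolation formula.* Fix $U\subset t^-$ and let $O=t\setminus U$. The conditional covariance $\Gamma=\operatorname{cov}(\mathbf x_O\mid\mathbf x_U)=(\Omega_O)^{-1}$ has eigenvalues in $[1/\kappa,1]$. For $F\subset t^-\setminus U$ write $F^+=F\cup\{1\}$ and

$$\partial_Fb(U)=\sum_{G\subset F}(-1)^{|F\setminus G|}b(U\cup G).$$

By Möbius inversion, $b(U\cup G)=\sum_{F\subset G}\partial_Fb(U)$. Regressing out $\mathbf x_U$ shows that

$$b(U\cup G)=\mathbf e_1'(\Gamma_{G^+})^{-1}(\Gamma\beta_O)_{G^+}.$$

For complex $|z|<1$ put $\mathbf K_z=z\Gamma(\mathbf I+z\Gamma)^{-1}=z(\Omega_O+z\mathbf I)^{-1}$. Let $\tilde\Gamma$ be $\Gamma$ with its first column replaced by $\Gamma\beta_O$. Apply Cramer's rule, expand in principal minors, and apply Cramer's rule again. This gives

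$$\det(\mathbf I+z\Gamma)\,\mathbf e_1'\mathbf K_z\beta_O=\det(\mathbf I-\mathbf e_1\mathbf e_1'+z\tilde\Gamma)=\sum_{G\subset t^-\setminus U}\det(z\Gamma_{G^+})\,b(U\cup G).$$

The same expansion gives

$$\sum_{G\supset F}\det(z\Gamma_{G^+})=\det(\mathbf I-\Pi_{F^+}+z\Gamma)=\det(\mathbf I+z\Gamma)\det\big((\mathbf K_z)_{F^+}\big).$$

Combining the two identities, we obtain

$$\mathbf e_1'\mathbf K_z\beta_O=\sum_{F\subset t^-\setminus U}\det\big((\mathbf K_z)_{F^+}\big)\,\partial_Fb(U).\tag{6}$$

Let $\mathcal T(x)=1+\sum_{j=1}^{d+1}\alpha_jx^j$ be the Chebyshev polynomial of degree $d+1$ for $[1/\kappa,1]$, normalized at zero. On this interval $|\mathcal T|\le1/\Lambda_{d+1}(\kappa)$. Writing $[z^j]$ for a Taylor coefficient, define

$$\mathcal Lf=\sum_{j=1}^{d+1}(-1)^j\alpha_j\,[z^j]f.$$

Then $\mathcal L\mathbf K_z=\mathbf I-\mathcal T(\Gamma)$. All roots of $\mathcal T$ are at least $1/\kappa$, so $\sum_j|\alpha_j|4^j\le(1+4\kappa)^{d+1}$. By Cauchy's estimate,

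$$|\mathcal Lf|\le C^d\sup_{|z|\le1/4}|f(z)|.\tag{7}$$

Put $\psi_F(U)=\mathcal L\det((\mathbf K_z)_{F^+})$. The determinant is $O(z^{|F|+1})$, so $\psi_F=0$ for $|F|>d$. Applying $\mathcal L$ to (6) gives, for every $U$,

$$\delta\le\beta_1-\mathbf e_1'\mathcal T(\Gamma)\beta_O=\sum_{F\subset t^-\setminus U,\ |F|\le d}\psi_F(U)\,\partial_Fb(U).\tag{8}$$

*Step 2: polynomial expansion of $\psi_F$.* Let $\mathbf W=\kappa\mathbf I-\Omega$, so that $\|\mathbf W\|\le\kappa-1$, and let $\rho=1+1/(2\kappa)$. For $|z|\le1/4$ and $|\zeta|\le\rho$, define the $s\times s$ matrix

$$\mathbf K_{z,\zeta}=z\big((\kappa+z)\mathbf I-\zeta\mathbf W\Pi_O\big)^{-1}=\sum_{r\ge0}\frac{z\,\zeta^r}{(\kappa+z)^{r+1}}(\mathbf W\Pi_O)^r.$$

Since $|\kappa+z|\ge\kappa-1/4$ and $\rho(\kappa-1)<\kappa-1/2$, its norm is at most 1. Hence all its minors are at most 1 in modulus. By block triangularity, $(\mathbf K_{z,1})_O=\mathbf K_z$.

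Set $\psi_{F,r}(U)=\mathcal L[\zeta^r]\det((\mathbf K_{z,\zeta})_{F^+})$. By the series above, this is a polynomial of degree at most $r$ in the indicators $I\{j\in U\}$. Cauchy's estimate and (7) give

$$|\psi_{F,r}|\le C^d\rho^{-r},\qquad \psi_F(U)=\sum_{r\ge0}\psi_{F,r}(U)\quad\text{if }F\cap U=\emptyset.\tag{9}$$

*Step 3: differences of polynomials.* Let $S=m\setminus\{1\}$, a uniformly random subset of $\{2,\dots,M\}$ of size $h-1$. Regard $b$ as a function of $S$. Norms and inner products of functions now refer to $L^2$ of the law of $S$.

Let $\mathcal V_j$ be the span of the functions $\chi_G=I\{G\subset S\}$ with $|G|\le j$. For the transposition $\tau_{au}$ of indices $a$ and $u$, put $\nabla_{au}f(S)=f(\tau_{au}S)-f(S)$. This operator is self-adjoint and preserves each $\mathcal V_j$.

For $\Delta=-\sum_{a<u}\nabla_{au}$ and $|G|=l$, the constraint $|S|=h-1$ gives

$$\Delta\chi_G=l(M-l)\chi_G-(h-l)\sum_{a\in G}\chi_{G\setminus\{a\}}.$$

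So the eigenvalues of $\Delta$ on $\mathcal V_j$ are among the numbers $l(M-l)$ with $l\le j$. For $f\in\mathcal V_j$ it follows that

$$\sum_{a<u}\|\nabla_{au}f\|^2=2\langle f,\Delta f\rangle\le2jM\|f\|^2.$$

For $k\le d$, take distinct $a_1,\dots,a_k\in t^-$ and distinct $u_1,\dots,u_d\in t^c$, and write $\nabla=\nabla_{a_1u_1}\cdots\nabla_{a_ku_k}$. The number of possible sequences of $k$ pairs is

$$(s-1)_k(M-s)_k\ge\big(sM/(4e^2)\big)^k.$$

Iterate the preceding bound $k$ times and divide by this number. Denoting the average over the indices by $\operatorname{ave}$, we get

$$\operatorname{ave}\|\nabla f\|^2\le(60j/s)^k\|f\|^2,\qquad f\in\mathcal V_j.\tag{10}$$

*Step 4: averaging.* The event $\mathcal A=\{u_1,\dots,u_d\in S\}$ has probability

$$\pi_d=(h-1)_d/(M-1)_d\ge(p/e)^d.$$

Let $F=\{a_1,\dots,a_k\}$. On $\mathcal A\cap\{F\cap S=\emptyset\}$ we have $\nabla b=\partial_Fb$, because removing spurious variables does not change $b$.

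The function $\varphi=I_{\mathcal A}\,I\{F\cap S=\emptyset\}\,\psi_{F,r}$ belongs to $\mathcal V_{r+2d}$, and $\|\varphi\|\le C^d\rho^{-r}\sqrt{\pi_d}$ by (9). Let $b_j$ be the orthogonal projection of $b$ on $\mathcal V_j$. The factors of $\nabla$ commute, so $\nabla$ is self-adjoint and

$$\langle\varphi,\nabla b\rangle=\langle\nabla\varphi,b\rangle=\langle\varphi,\nabla b_{r+2d}\rangle.$$

Multiply (8) by $I_{\mathcal A}$ and take expectations. Then average over $u_1,\dots,u_d$ and over the orderings of each $F$. The Cauchy–Schwarz inequality, (10) and $\|b_j\|\le\|b\|$ yield

$$\pi_d\,\delta\le C^d\sqrt{\pi_d}\,\|b\|\sum_{k=0}^d\binom{s-1}k\sum_{r\ge0}\rho^{-r}\Big(\frac{60(r+2d)}s\Big)^{k/2}.$$

Since $2+x\le C\rho^x$ for $x\ge0$, we have $(r+2d)^{k/2}\le C^dd^{k/2}\rho^{r/2}$ for $k\le d$. The double sum is therefore at most

$$C^d\sum_{k=0}^d\frac{s^k}{k!}\Big(\frac ds\Big)^{k/2}=C^d\sum_{k=0}^d\frac{d^k}{k!}\Big(\frac sd\Big)^{k/2}\le(Ce)^d\Big(\frac sd\Big)^{d/2}.$$

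Thus $\|b\|^2\ge\delta^2(c\,dp/s)^d$, and (3) completes the proof. ∎

### A.3. Proof of Corollary 1

(i) By continuity, there is $p_0\in(0,1/2]$ such that $\Lambda_d(\kappa_p)\le R$ for $p\le p_0$. Both theorems then apply with the same $d$, and $p\asymp h/M$ because $h\ge2$.

(ii) We use $e^{dg}/2\le\cosh(dg)\le e^{dg}$. First apply Theorem 2 with

$$d=\lceil\log(4\sqrt s)/g(\kappa)\rceil=D+O(1).$$

Then $\delta\ge1/(2\sqrt s)$, and $d<\min(s,h)$ for large $s$. This gives $\log(1/w(h))\le\log(4s)+d\log(s/(cdp))$, which proves the upper bound.

Next, $g(\kappa)=2\operatorname{arsinh}((\kappa-1)^{-1/2})$ and $\kappa_p-1=(1-p)(\kappa-1)$. Concavity of $\operatorname{arsinh}$ on $[0,\infty)$ gives

$$g(\kappa)\le g(\kappa_p)\le g(\kappa)/\sqrt{1-p}.$$

Hence Theorem 1 applies with $d=\lfloor\sqrt{1-p}\,D\rfloor$. As $p\le1/2$, it gives $\log(1/w(h))\ge d\log(s/(4dp))$ for $s\ge7$. Since $\log d=o(\log s)$, the lower bound follows. ∎

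### A.4. Proof of Theorem 3

Fix $m\ni i$ and let $\nu=n-|m|\ge n/2$. By joint normality, the regression of $y$ on $\mathbf x_m$ is itself a Gaussian linear model. Hence

$$T_{i,m}^2/\nu\overset{d}{=}\big(\sqrt{t_{i,m}}\,V_1+Z\big)^2/V_2^2,\tag{11}$$

where $V_1\sim\chi_{\nu+1}$, $V_2\sim\chi_\nu$ and $Z\sim N(0,1)$ are independent.

(i) Condition on the draws. For $j\notin t$ we have $t_{j,m}=0$. For an integer $r\le n/8$,

$$EZ^{2r}\le(2r)^r,\qquad EV_2^{-2r}=\prod_{l=1}^r(\nu-2l)^{-1}\le(4/n)^r.$$

By Minkowski's inequality, $\mathrm{TS}_j^*$ has $L^r$ norm at most $8r/n$. Taking $r=\lceil\log M\rceil$ gives

$$\max_{j\notin t}\mathrm{TS}_j^*=O_P(\log M/n).$$

Let $N_1$ be the number of draws containing 1, and let $\bar t$ be the average of $t_{1,m}$ over them. Since $t_{1,m}\le1$ and $E(V_1/V_2-1)^2=O(1/n)$, (11) implies

$$E\big(|T_{1,m}|/\sqrt\nu-\sqrt{t_{1,m}}\big)^2\le C/n.$$

The triangle inequality for root mean squares gives $\sqrt{\mathrm{TS}_1^*}=\sqrt{\bar t}+O_P(n^{-1/2})$.

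Given $N_1\ge1$, the variable $\bar t$ has mean $\overline{ts}_1$ and variance at most $\overline{ts}_1/N_1$. The condition on $B$ implies $N_1\overline{ts}_1\to\infty$ in probability. Thus $\mathrm{TS}_1^*/\overline{ts}_1\to1$ in probability, and (i) follows.

(ii) By (11), $E(T_{1,m}^2/\nu)=((\nu+1)t_{1,m}+1)/(\nu-2)$. Hence

$$E\,\mathrm{TS}_1^*\le C(\overline{ts}_1+1/n)=o(\log M/n).$$

It remains to find a spurious score of order $\log M/n$.

If $x_1$ is never drawn, it is not detected. By exchangeability, the probability that it is drawn while fewer than $\sqrt M$ spurious variables are drawn is at most $(\sqrt M+1)/(M-s+1)\to0$. We may therefore condition on draws in which a set $\mathcal D$ of at least $\sqrt M$ spurious variables appears.

For $j\in\mathcal D$, let $\mathbf r_j$ be the average, over the draws $m\ni j$, of the residual vector of the model $m\setminus\{j\}$ divided by $\|\mathbf Y\|$. Then $\|\mathbf r_j\|\le1$, and $\mathbf r_j$ does not depend on the column $\mathbf X_j$. We have

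$$T_{j,m}^2/\nu=\frac{\mathrm{RSS}(m\setminus\{j\})-\mathrm{RSS}(m)}{\mathrm{RSS}(m)}.$$

The numerator is at least the squared inner product of $\mathbf X_j/\|\mathbf X_j\|$ with the residual vector of $m\setminus\{j\}$. The denominator is at most $\|\mathbf Y\|^2$. By Jensen's inequality,

$$\mathrm{TS}_j^*\ge(\mathbf X_j'\mathbf r_j)^2/\|\mathbf X_j\|^2.\tag{12}$$

Put $\mathbf u=\mathbf Y/\|\mathbf Y\|$. Then $\mathbf u'\mathbf r_j$ is the average of $\mathrm{RSS}(m\setminus\{j\})/\|\mathbf Y\|^2$. Each of these sums of squares stochastically dominates $\chi^2_{\nu+1}$, so it is below $n/4$ with probability at most $e^{-n/32}$. By Markov's inequality, more than half of them are below $n/4$ with probability at most $2e^{-n/32}$.

Since $\log M=o(n)$, a union bound shows that, with probability tending to 1,

$$\|\mathbf Y\|^2\le3n,\qquad \max_{j\in\mathcal D}\|\mathbf X_j\|^2\le2n,\qquad \min_{j\in\mathcal D}\mathbf u'\mathbf r_j\ge1/24.$$

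The variables $\xi_j=\mathbf u'\mathbf X_j$, $j\in\mathcal D$, are independent and standard normal. Let $\hat\jmath$ be the index of the largest. Then $\xi_{\hat\jmath}\ge\frac12\sqrt{\log M}$ with probability tending to 1.

The event $\{\hat\jmath=j\}$ and the vector $\mathbf r_j$ are determined by $\mathbf Y$, $\xi_j$ and the columns other than $\mathbf X_j$. Given these, $(\mathbf X_j-\xi_j\mathbf u)'\mathbf r_j$ is centred normal with variance at most 1. Consequently

$$\mathbf X_{\hat\jmath}'\mathbf r_{\hat\jmath}\ge\sqrt{\log M}/48-O_P(1).$$

By (12), $\mathrm{TS}_{\hat\jmath}^*\ge c\log M/n$ with probability tending to 1. ∎

### A.5. Proof of Theorem 4

(i) Use the construction of A.1 with $q_0=1/2$ and with $\mathcal G_1,\dots,\mathcal G_d$ of sizes at least $s/(2d)$. By A.3, $\Lambda_d(\kappa_{1/2})\le\sqrt s$, so the law belongs to $\mathcal P$.

Put $p_k=(h_k-1)/(M-1)\le1/2$. For each $k$, assign the value $q_\ell=1-p_k$ to $\lfloor d/K\rfloor$ of the groups. Give any remaining groups the value $1/2$. Every factor in the product (4) is at most 1 in modulus. For subspaces of size $h_k$, keep only the factors assigned to $k$ and apply (3) and (5).

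(ii) Let $\vartheta=1-1/\kappa$ and $\mathbf W=\kappa\mathbf I-\Omega$. Expanding $(\Omega_T)^{-1}$ in (2) in a Neumann series gives $b=\sum_{r\ge0}b^{(r)}$, where

$$b^{(0)}=\beta_1,\qquad b^{(r)}=-\kappa^{-1}\mathbf e_1'\Omega\,\Pi_T(\mathbf W\Pi_T/\kappa)^{r-1}\beta_t\quad(r\ge1).$$

The term $b^{(r)}$ has degree at most $r$ in the inclusion indicators, and $|b^{(r)}|\le\vartheta^{r-1}$.

A product of $l$ distinct indicators has mean $(h-1)_l/(M-1)_l$. So the mean of $b^{(r)}$ over the models of size $h$ containing 1 is a polynomial $\phi_r(p)$ of degree at most $r$. It is bounded by $\vartheta^{r-1}$ on the grid $\{0,1/(M-1),\dots,1\}$.

Markov's inequality for polynomials states that $\sup_{[0,1]}|\phi_r'|\le2r^2\sup_{[0,1]}|\phi_r|$. It implies

$$\sup_{[0,1]}|\phi_r|\le2\vartheta^{r-1}\qquad\text{for }r\le r_0:=\sqrt{(M-1)/2}.$$

By Bernstein's lemma, a polynomial of degree $r$ bounded by 1 on $[0,1]$ is bounded by $\lambda^r$ inside the ellipse with foci $0,1$ whose semi-axes sum to $\lambda/2$. Let $\mathcal E$ be the interior of this ellipse for $\lambda=\vartheta^{-1/2}$. Then $\Phi=\sum_{r\le r_0}\phi_r$ satisfies $|\Phi|\le C$ on $\mathcal E$.

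On the grid, $\Phi$ differs from the mean of $b$ by at most $Ce^{-c\sqrt M}$. At $p=1$ this mean is $\beta_1$. Using (3) and $M\ge2s$, we obtain for large $s$

$$|\Phi(1)|\ge\frac1{2\sqrt s},\qquad \epsilon:=\max_{k\le K}|\Phi(p_k)|\le\Big(2\kappa\max_{k\le K}ts_1(h_k)\Big)^{1/2}+Ce^{-c\sqrt M}.\tag{13}$$

Choose $\eta=\eta(\kappa)\in(0,1)$ such that the closed $2\eta$-neighbourhood of $[0,1]$ lies in $\mathcal E$, and put $N=\lfloor\eta K\rfloor$. The points $p_k$ are equally spaced, with step between $1/(4K)$ and $1/K$. Thus $[p_1,p_N]$ has length at most $\eta$, and for large $s$ it contains $\mathcal I=[\eta/10,\eta/5]$.

Interpolate $\Phi$ at $p_1,\dots,p_N$. On $[p_1,p_N]$ the $k$th Lagrange polynomial is at most $\binom{N-1}{k-1}$ in modulus. On the same interval, Cauchy's estimate gives $|\Phi^{(N)}|/N!\le C(2\eta)^{-N}$. Therefore

$$\sup_{\mathcal I}|\Phi|\le2^N\epsilon+C2^{-N}.$$

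Let $\omega=\omega(\kappa)>0$ be the harmonic measure of $\mathcal I$ at the point 1 in the domain $\mathcal E\setminus\mathcal I$. The two-constants theorem (see Ransford, 1995, Section 4.3) states that

$$|\Phi(1)|\le\big(\sup_{\mathcal I}|\Phi|\big)^{\omega}\big(\sup_{\mathcal E}|\Phi|\big)^{1-\omega}.$$

Together with (13), it yields $2^N\epsilon+C2^{-N}\ge c\,s^{-1/(2\omega)}$.

Take $c_1=1/(\eta\omega\log2)$, so that $2^N\asymp s^{1/\omega}$. Then $\epsilon\ge s^{-2/\omega}$ for large $s$. The second part of (13) now proves the assertion with $c_2=5/\omega$. ∎
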